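# How many spacings fit in a regression? Sharp limits for density estimation with exponential responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen [2023] treats density estimation as a regression of sample spacings on their midpoints, and shows that a single spacing is asymptotically exponential given its own midpoint. This paper determines how many pairs can follow that regression model jointly, in total variation, given all retained midpoints.

The density on $[0,1]$ is fixed. It is positive and Hölder continuous of order above $1/2$, apart from finitely many jumps and poles or zeros of power type. The responses are non-overlapping spacings of order $r=n^{o(1)}$, modelled as gamma variables.

For $k$ pairs at equispaced ranks, the model holds if and only if $k^2r/n\to0$, and the limiting distance is found explicitly. No selection rule, even one that depends on the data and the density, can retain more than $(1+o(1))\,n/(rx_n)$ pairs, where $x_n>1$ solves $2r(x-1-\log x)=\log n$. For ordinary spacings this is asymptotically $2n/\log n$. The bound is attained by a randomised procedure that sets aside $O_P(n^{2/3})$ observations and knows neither the density nor its singular points. For ordinary spacings of a uniform sample, $k\to\infty$ pairs are attainable if and only if $2n/k-\log n\to\infty$.

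**keywords** spacings, exponential regression, total variation, thinning, Erdős–Rényi law, singular densities

## 1 Introduction

This paper establishes the limits of the regression model behind the Multiscale Local Polynomial Transform (MLPT) density estimator of Jansen [2023]. Let $X_{(1)}<\dots<X_{(n)}$ be an ordered sample from a density $f$. The estimator works with the covariates and responses

$$\xi_i=\frac{X_{(i)}+X_{(i+1)}}2,\qquad Y_i=(n+1)\left(X_{(i+1)}-X_{(i)}\right). \tag{1}$$

Proposition 2 and Corollary 1 of that paper justify treating one response $Y_i$, given its own covariate, as exponential with rate $f(\xi_i)$. The working likelihood and the degrees of freedom derived there use a stronger model: given the whole design, the responses are independent exponentials. The same model is needed to apply fixed design regression theory.

For the full design the stronger model fails, because $Y_i+Y_{i+1}=2(n+1)(\xi_{i+1}-\xi_i)$. The question is how far one can go between one pair and all pairs. We answer it with a bound for all selection rules and a construction that attains the bound, constant included.

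Two lines of earlier work are relevant. The first is the distribution theory of spacings [Pyke, 1965]. Without conditioning, any $o(n)$ prescribed uniform spacings are, after rescaling, close in total variation to independent exponentials [Diaconis and Freedman, 1987, Reiss, 1989]. The asymptotic independence of a central order statistic and its neighbouring spacings goes back to Siddiqui [1960]. Nagaraja et al. [2015] extend it and discuss several fixed quantiles. Together with the result of Jansen [2023], these are the closest predecessors that we know of. They involve a bounded number of covariates. Theorem 1 below shows that conditioning on a growing design reduces the range for equispaced ranks from $o(n)$ to $o(\sqrt n)$.

The second line is asymptotic equivalence. Under smoothness and positivity conditions, density estimation and exponential regression on a grid both have Gaussian white noise approximations [Nussbaum, 1996, Grama and Nussbaum, 1998]. Such results allow arbitrary randomisations of the data. In (1), covariate and response are the centre and the length of one interval between observations. This geometry imposes a constraint: the intervals do not overlap, whereas intervals with independent gamma lengths sometimes do. Our main finding is that, to first order, this is the only constraint on the number of pairs.

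The plan is the following. **Section 2** defines the model and the distance to it. **Section 3** treats equispaced ranks, as in dyadic subsampling. **Section 4** has the main results: the general bound in **Subsection 4.1**, the matching procedure in **Subsection 4.2**, and a second order refinement for uniform samples in **Subsection 4.3**. **Section 5** discusses their scope. The longer proofs are in the appendices.

## 2 The regression model for spacings

### 2.1 Densities with singular points

Throughout, $f$ is a fixed density on $[0,1]$ with distribution function $F$, satisfying the following assumption.

**(A)** There are a finite set $Z\subset[0,1]$ containing $0$ and $1$, and a number $\beta\in(1/2,1)$, such that between any two successive points $z<z'$ of $Z$,
$$f(x)=(x-z)^{\kappa}(z'-x)^{\kappa'}g(x).$$
Here $\kappa,\kappa'>-1$, and $g$ is positive and Hölder continuous of order $\beta$ on $[z,z']$. The exponents and $g$ may differ between intervals.

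This includes the power law $f(x)\propto|x-x_0|^{-1/2}$ used in the simulations of Jansen [2023]. An interior point of $Z$ where both adjacent exponents vanish and $f$ has no jump can be removed from $Z$, and we assume that this has been done.

Let $d(x)$ be the distance from $x$ to $Z$. The letter $C$ denotes positive constants that do not depend on $n$. For $x\notin Z$, Assumption (A) gives

$$|\log f(y)-\log f(x)|\le C\left(\frac{|y-x|}{d(x)}\right)^{\beta}\qquad\text{if }|y-x|\le d(x)/2, \tag{2}$$

$$\operatorname{dist}\big(F(x),F(Z)\big)\le Cf(x)d(x),\qquad f(x)\ge d(x)^C/C. \tag{3}$$

### 2.2 Selections and their defect

The MLPT estimator reduces noise by averaging neighbouring spacings. We therefore also consider spacings of order $r$, which are intervals $[X_{(i)},X_{(i+r)}]$. The order $r=r_n$ is any sequence of positive integers with $r=n^{o(1)}$.

Lengths are multiplied by a deterministic factor $\nu=n+O(n^{2/3})$. The position of the covariate in its interval is given by a constant $\alpha\in[0,1]$, with $\alpha=1/2$ for the midpoint. We write $\Gamma_r$ for a gamma variable of shape $r$ and rate one.

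**Definition 1** *A selection is a possibly randomised rule that maps the sample to $K\ge0$ intervals $[a_l,b_l]$, with $a_1<b_1\le a_2<\dots<b_K$, whose end points are observations. The number $K$ may be random. The covariates and responses are*
$$\xi_l=a_l+\alpha(b_l-a_l),\qquad Y_l=\nu(b_l-a_l).$$
*Given $(K,\boldsymbol\xi)$, let $Y_1^*,\dots,Y_K^*$ be independent gamma variables with shape $r$ and rates $f(\xi_l)$. The defect of the selection is*
$$D_n=\sup_B\big|P\{(K,\boldsymbol\xi,\boldsymbol Y)\in B\}-P\{(K,\boldsymbol\xi,\boldsymbol Y^*)\in B\}\big|. \tag{4}$$

The distribution of the design is left free. For any procedure based on the selected pairs and any loss with values in $[0,1]$, the true risk differs by at most $D_n$ from the risk computed under the regression model.

The definition does not require the intervals to be spacings of order $r$. This makes the impossibility results stronger. Our constructions do return spacings of order $r$, taken from a sample with $O_P(n^{2/3})$ observations set aside.

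Call a law for $(K,\boldsymbol\xi,\boldsymbol Y)$ *exact* if its conditional law of $\boldsymbol Y$ given $(K,\boldsymbol\xi)$ is that of $\boldsymbol Y^*$. Mixtures of exact laws are exact.

**Lemma 1** *If the law of $(K,\boldsymbol\xi,\boldsymbol Y)$ is within total variation distance $\delta$ of an exact law, then $D_n\le2\delta$. When $K$ is deterministic, deleting the pairs with prescribed indices does not increase the defect.*

*Proof.* The distance between two exact laws equals the distance between their design marginals. The first claim follows by the triangle inequality. Deletion maps an exact law to an exact law and does not increase total variation, which gives the second. □

## 3 Subsampling at equispaced ranks

The simplest selection keeps every $m$th pair. Let $\Phi$ be the standard normal distribution function.

**Theorem 1** *Assume (A) and $r=n^{o(1)}$. For integers $m=m_n$ with $r\le m\le n/2$, select the intervals $[X_{(lm)},X_{(lm+r)}]$, $l=1,\dots,k$, where $k=\lfloor n/m\rfloor-1$. If $nr/m^2\to\tau\in[0,\infty]$, then*
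$$D_n\to2\Phi(\sigma/2)-1,\qquad \sigma^2=\tau\left[\alpha^2+(1-\alpha)^2\right]. \tag{5}$$
*In particular, $D_n\to0$ if and only if $k^2r/n\to0$.*

*Proof.* See Appendix A. □

The limit (5) is smallest at $\alpha=1/2$, which supports the choice of midpoints in (1).

For the multiscale interpretation, take $r=1$ and $J=\lceil\log_2n\rceil$, and let level $j$ keep the ranks divisible by $2^{J-j}$. The raw pairs at level $j$ follow the regression model if and only if $J/2-j\to\infty$. The model thus holds only in the coarser half of the resolution levels.

## 4 Data-dependent subsampling

### 4.1 A bound for all selections

Let $I(x)=x-1-\log x$, and define $x_n>1$ and $k_n^*$ by

$$2rI(x_n)=\log n,\qquad k_n^*=\frac{n}{rx_n}. \tag{6}$$

Equations of this type are familiar from the law of Erdős and Rényi [1970]. When $r$ is at most of order $\log n$, equation (6) also governs the largest uniform spacing of order $2r$ [Deheuvels and Devroye, 1984].

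**Theorem 2** *Assume (A) and $r=n^{o(1)}$, and fix $\alpha\in[0,1]$ and $\epsilon>0$. Every sequence of selections, even one that uses $f$, satisfies*
$$D_n\ge P\big(K\ge(1+\epsilon)k_n^*\big)-o(1).$$

*Proof.* See Appendix B. □

**Remark 1** For fixed $r$ and a design of size proportional to $n$, the failure is not confined to a few outliers. Suppose that $P(K\ge\delta n)\to1$ for some $\delta>0$. Appendix B shows that in every coupling of $\boldsymbol Y$ and $\boldsymbol Y^*$ on the same design, at least $n/C$ responses differ, with probability tending to one.

### 4.2 The proposed selection procedure

To attain the bound, the covariates must be almost equispaced on the probability scale, yet reveal nothing about the lengths. A pilot estimator can take care of the placement. Its errors must not enter the law of the responses, because they would accumulate over $n^{1-o(1)}$ pairs. The procedure below keeps the two tasks separate.

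Set $\alpha=1/2$ and
$$n_0=\lceil n^{2/3}\rceil,\quad \nu=n-2n_0,\quad L=\lceil\log n\rceil,\quad s=\lceil\sqrt L\rceil,\quad \varepsilon=L^{-1/8}.$$

1. From the first $n_0$ unordered observations, compute a histogram with heights $\widehat f_j$ on $L$ equal cells. Keep cell $j$ if the cells $j-s,\dots,j+s$ exist and their heights are positive, with maximum at most $1+\varepsilon$ times the minimum.

2. Draw $N$ from the Poisson distribution with mean $\nu$, and let $\Pi$ consist of the next $N$ observations. If there are not enough observations, return nothing.

3. For each kept cell $j$, define
$$h_j=\frac{(1+\varepsilon)rx_n}{\nu\widehat f_j},\qquad w_j=\frac{(1-\varepsilon)s}{\nu\widehat f_j}.$$
Place centres at distances $ih_j$ from the left end of the cell, for $i=1,\dots,\lfloor1/(Lh_j)\rfloor-1$.

4. For each centre $c$ in cell $j$, with $w=w_j$, do the following.

   (a) Call a spacing $[a,b]$ of order $r$ in $\Pi$ a *candidate* if its midpoint lies in $[c-w/2,c+w/2]$ and each of the guard intervals $[a-w,a)$ and $(b,b+w]$ contains fewer than $s$ points of $\Pi$.

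   (b) Draw an independent index $U$, uniform on $\{1,\dots,s\}$. Output the $U$th candidate from the left, if it exists.

5. Return all output intervals, unless two of them overlap, in which case return nothing.

The guard intervals bound the number of candidates by looking only outside each candidate. As a result, Step 4 is exact for every constant intensity.

**Lemma 2** *Apply Step 4, with any $w>0$ and integer $s\ge1$, to a homogeneous Poisson process on $\mathbb R$ with any intensity $\theta>0$. It outputs an interval with probability $\theta wp^2/s$, where $p=P(\mathrm{Poisson}(\theta w)<s)$. Given an output, the midpoint is uniform on $[c-w/2,c+w/2]$. The length is independent of the midpoint, and gamma distributed with shape $r$ and rate $\theta$.*

*Proof.* Enumerate the points as $(P_i)$ in increasing order. Suppose that $[P_i,P_{i+r}]$ and $[P_{i'},P_{i'+r}]$ are candidates with $i'\ge i+s$. The right guard of the first gives $P_{i'+r}>P_{i+r}+w$. The left guard of the second gives $P_{i'}>P_i+w$. The midpoints then differ by more than $w$, a contradiction. So there are at most $s$ candidates, and each is output with probability exactly $1/s$.

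The Mecke formula [Last and Penrose, 2017, Chapter 4] states that, for nonnegative measurable $\varphi$,
$$E\sum_{a,b\in\Pi,\,a<b}\varphi(a,b,\Pi)=\theta^2\iint_{a<b}E\varphi(a,b,\Pi\cup\{a,b\})\,da\,db.$$
The interior $(a,b)$ and the two guards are disjoint, so their counts are independent. The midpoint and the length $\Delta$ of the output therefore have sub-probability density
$$\frac{p^2}{s}\,\theta^2\,\frac{(\theta\Delta)^{r-1}}{(r-1)!}e^{-\theta\Delta}$$
on $[c-w/2,c+w/2]\times(0,\infty)$. This is $\theta p^2/s$ times the gamma density. □

**Theorem 3** *Assume (A) and $r=n^{o(1)}$. The procedure above, whose tuning depends only on $n$ and $r$, satisfies $D_n\to0$ and $K/k_n^*\to1$ in probability.*

*Proof.* See Appendix C. □

Each response spans $r$ ordinary spacings, so $rk_n^*/n=1/x_n$ is the fraction of the sample used by the responses. Solving (6) gives three regimes.

**Corollary 1** *Assume (A), $r=n^{o(1)}$ and $\alpha=1/2$. In the sense of Theorems 2 and 3, the largest number of pairs attainable with vanishing defect is asymptotic to $k_n^*$.*

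*(i) If $r=o(\log n)$, then $k_n^*\sim2n/\log n$, and the fraction used tends to zero.*

*(ii) If $r/\log n\to\lambda\in(0,\infty)$, the fraction tends to $1/x$, where $x>1$ solves $x-1-\log x=1/(2\lambda)$.*

*(iii) If $r/\log n\to\infty$, the fraction tends to one.*

### 4.3 The second order term for uniform spacings

Proposition 2 of Jansen [2023] concerns ordinary spacings of a uniform sample. In that setting the threshold can be located more precisely.

**Theorem 4** *Let $f=1$ on $[0,1]$, $r=1$ and $\alpha=1/2$, and let $k=k_n\to\infty$ be integers. Selections with $P(K\ge k)\to1$ and $D_n\to0$ exist if and only if*
$$\frac{2n}{k}-\log n\to\infty.$$

*Proof.* See Appendix D. □

The construction for Theorem 4 uses the knowledge that $f$ is uniform. It prescribes the law at a randomised stopping time, in the spirit of the embeddings of Rost [1971].

## 5 Concluding discussion and outlook

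For ordinary spacings, the single pair result of Jansen [2023] extends to $o(\sqrt n)$ pairs at equispaced ranks. With data-dependent selection it extends to $(2+o(1))n/\log n$ pairs, and no further. A gamma regression on non-overlapping spacings can use a positive fraction of the sample only if each response pools at least of order $\log n$ spacings.

These results concern the model. They do not imply that an estimator built on the working likelihood is inconsistent. They show when its risk can be taken over from conditional regression theory through a total variation bound. Overlapping moving averages, as used in the MLPT pilot estimator, fall outside Definition 1, although they are functions of the full set of pairs (1).

Theorems 1 to 3 hold for each fixed density, and no uniformity over the class (A) is claimed. The procedure of Theorem 3 discards neighbourhoods of the singular points, of vanishing total probability. An estimator of the singularities themselves would have to use those observations separately. A second order criterion like that of Theorem 4, for unknown $f$ or for $r>1$, remains open.

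# Appendices

"With high probability" means with probability tending to one. We use three elementary facts.

First, $I(\lambda x)-\lambda I(x)=I(\lambda)+(\lambda-1)\log x$. Also $x/2-\log2\le I(x)\le x$ for $x\ge1$. Hence

$$I(\lambda x)\ge\lambda I(x)\quad(\lambda,x\ge1),\qquad \tfrac12\log n\le rx_n\le\log n+2r. \tag{7}$$

In particular, $k_n^*=n^{1-o(1)}$.

Second, the Hellinger affinity of two gamma laws with shape $r$ and rates $\theta,\theta'$ is

$$\left(\frac{2\sqrt{\theta\theta'}}{\theta+\theta'}\right)^r\ge\exp\left[-\frac r8\log^2(\theta/\theta')\right]. \tag{8}$$

Third, the affinity of two Poisson processes with intensities $\lambda,\lambda'$ is $\exp[-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2]$. Affinities multiply over independent components, and total variation tends to zero when the affinity tends to one.

## A Proof of Theorem 1

Suppose first that $\tau<\infty$, so that $m\ge\sqrt n/C$ and $k\le C\sqrt n$. Since $kr\log^2(\nu/n)\to0$, (8) allows us to take $\nu=n$. Put $M=r\log^2n=n^{o(1)}$, $b_0=\xi_0=0$ and $a_{k+1}=\xi_{k+1}=1$.

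Let $m_l$ be the number of observations in $(b_l,a_{l+1})$, for $0\le l\le k$. These numbers are deterministic and lie in $[m/2,2m]$ for large $n$. Moreover, $m_l\sim m$ uniformly in $l<k$. Define
$$V_l=n[F(b_l)-F(a_l)],\qquad W_l=n[F(a_{l+1})-F(b_l)],\qquad T_l=n[F(\xi_{l+1})-F(\xi_l)]-r_l,$$
where $r_0=\alpha r$, $r_k=(1-\alpha)r$, and $r_l=r$ otherwise. The following quantities depend only on the design:
$$e_l=1-\frac{m_l}{T_l},\qquad \gamma_l=\alpha e_{l-1}+(1-\alpha)e_l,\qquad \delta_l=\left(\frac{M}{nf(\xi_l)d(\xi_l)}\right)^\beta.$$
Here $e_l$ is defined for $0\le l\le k$, and $\gamma_l,\delta_l$ for $1\le l\le k$. Set $\delta_0=\delta_{k+1}=0$.

**The design.** We show that $\min_lT_l\ge m/4$ with high probability and that, in probability,

$$\max_l|\gamma_l|\to0,\qquad r\sum_l\gamma_l^2\to\sigma^2,\qquad M\sum_l\delta_l\to0. \tag{9}$$

By the exponential representation of uniform spacings [Pyke, 1965], we may write $V_l=\lambda_nV_l'$ and $W_l=\lambda_nW_l'$. The primed variables are independent standard gammas with shapes $r$ and $m_l+1$. The factor $\lambda_n$ is $n$ divided by their sum, so $\lambda_n=1+O_P(n^{-1/2})$.

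Let $e_l'=(W_l'-m_l-1)/m_l$. Chernoff and union bounds give, with high probability,
$$\max_lV_l\le M/2,\qquad \max_l|e_l'|\le m^{-1/2}\log n.$$
On this event $|T_l-W_l|\le M$, and therefore
$$\max_l|e_l-e_l'|=O_P(n^{-1/2}+M/m).$$
The bound on $\min_lT_l$ and the first claim in (9) follow.

Because $rk(n^{-1/2}+M/m)^2\to0$, it suffices to prove the second claim with $e_l'$ in place of $e_l$. The $e_l'$ are independent and centred, with variances $(m_l+1)/m_l^2$ and fourth moments $O(m^{-2})$. Thus $r\sum_l[\alpha e_{l-1}'+(1-\alpha)e_l']^2$ has mean tending to $\sigma^2$ and variance $O(r^2k/m^2)=o(1)$.

For the third claim, put $v_l=n\operatorname{dist}(F(\xi_l),F(Z))$. We check that $\min_lv_l\ge n^{1/4}$ with high probability. The points $0$ and $1$ of $Z$ are covered by $T_0,T_k\ge m/4$.

For an interior $z\in Z$, with high probability at most $3n^{1/4}$ observations $x$ satisfy $n|F(x)-F(z)|<n^{1/4}$. If some $\xi_l$ also satisfies this inequality, then the number $N_z$ of observations below $z$ is within $3n^{1/4}+r+1$ of a multiple of $m$. The binomial probabilities of $N_z$ are unimodal with maximum $O(n^{-1/2})$. Each residue class modulo $m$ therefore has probability $O(m^{-1}+n^{-1/2})$, and the last event has probability $O(n^{-1/4})$.

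The points $nF(\xi_l)$ are at least $m/4$ apart. By (3), with high probability,
$$M\sum_l\delta_l\le CM^{1+\beta}\sum_lv_l^{-\beta}\le CM^{1+\beta}\left(n^{-\beta/4}+m^{-\beta}k^{1-\beta}\right).$$
This tends to zero, since $m^{-\beta}k^{1-\beta}\le Cn^{1/2-\beta}$. So (9) holds.

**The conditional likelihood.** Fix a deterministic sequence of designs satisfying (9) and $\min_lT_l\ge m/4$. Put $G_l=f(\xi_l)Y_l$. Under the regression model these are independent copies of $\Gamma_r$, and we denote this product law by $P^*$. Let $\overline G_l=G_l-r$ for $1\le l\le k$, let $\overline G_0=\overline G_{k+1}=0$, and set
$$S_l=(1-\alpha)\overline G_l+\alpha\overline G_{l+1},\qquad 0\le l\le k.$$

The map from $(a_l,b_l)$ to $(\xi_l,b_l-a_l)$ has unit Jacobian. The true conditional density of $\boldsymbol G$ is therefore proportional to

$$\prod_{l=1}^kf(a_l)f(b_l)V_l^{r-1}\prod_{l=0}^kW_l^{m_l}. \tag{10}$$

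Uniformly on the cube $B=(0,M]^k$, inequality (2) shows that $f(a_l)/f(\xi_l)$, $f(b_l)/f(\xi_l)$ and $V_l/G_l$ all equal $e^{O(\delta_l)}$. It also gives
$$W_l=T_l-S_l+O\big(M(\delta_l+\delta_{l+1})\big)>0.$$
In particular, $B$ lies in the support of (10).

Expand $m_l\log(W_l/T_l)$ to second order. The remainders sum to $O(kM^3/m^2+M\sum_l\delta_l)=o(1)$. Since $\sum_lS_l=\sum_l\overline G_l$, the density of (10) with respect to $P^*$ is, on $B$, proportional to

$$\exp\big(\Lambda-Q+E^*Q+o(1)\big),\qquad \Lambda=\sum_{l=1}^k\gamma_l\overline G_l,\quad Q=\sum_{l=0}^k\frac{m_lS_l^2}{2T_l^2}. \tag{11}$$

The $o(1)$ term is uniform on $B$.

Under $P^*$ we have $P^*(B)\to1$, $Q\ge0$, $E^*Q=O(kr/m)=O(1)$ and $\operatorname{var}^*(Q)=O(kr^2/m^2)=o(1)$. For each real $t$,
$$\log E^*e^{t\Lambda}=-r\sum_l[\log(1-t\gamma_l)+t\gamma_l]\to t^2\sigma^2/2.$$
So (11), multiplied by the indicator of $B$, converges in law to $e^{\sigma N}$, with $N$ standard normal. It is at most $Ce^\Lambda$, hence bounded in $L_2(P^*)$ and uniformly integrable. Its expectation tends to $e^{\sigma^2/2}$. The distance between $P^*$ and the true law conditioned on $B$ therefore tends to
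$$\tfrac12E\left|e^{\sigma N-\sigma^2/2}-1\right|=2\Phi(\sigma/2)-1.$$

It remains to remove the conditioning on $B$. For the designs above, $V_l$ increases with $G_l$ and equals $Me^{o(1)}$ at $G_l=M$. So $V_l\le M/2$ implies $G_l\le M$, and $P(\boldsymbol G\in B\mid\boldsymbol\xi)\to1$ in probability. Finally, $D_n$ is the expected distance between the conditional laws given $\boldsymbol\xi$. Bounded convergence proves (5) for $\tau<\infty$.

**The case $\tau=\infty$.** Fix $\tau'\in(0,\infty)$, and let $m'$ be the smallest multiple of $m$ above $\sqrt{nr/\tau'}$. Then $nr/m'^2\to\tau'$. The selection with step $m'$ arises from the one with step $m$ by deleting prescribed pairs. By Lemma 1, $\liminf D_n$ is at least the limit (5) for $\tau'$. Letting $\tau'\to\infty$ gives $D_n\to1$.

The last statement of the theorem follows by passing to subsequences, because $n/(3m)\le k\le n/m$. □

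## B Proof of Theorem 2 and Remark 1

Selected intervals do not overlap, so the true responses always satisfy

$$(1-\alpha)Y_l+\alpha Y_{l+1}\le\nu(\xi_{l+1}-\xi_l),\qquad 1\le l<K. \tag{12}$$

We show that the regression responses violate (12) when $K$ is too large.

Choose $\eta>0$ with $(1+\eta)^2<1+\epsilon$. Choose $A$ so large that the neighbourhood $\mathcal N=\{x:d(x)<n^{-A}\}$ has probability $o(1/n)$. By (2), its complement can be split into $O(\log n)$ intervals, called pieces, on each of which $\sup f\le(1+\eta)\inf f$.

With high probability $\mathcal N$ contains no observation. Each of its components then meets at most one selected interval. Let $\mathcal A$ be the set of designs with $K\ge(1+\epsilon)k_n^*$ and at most $|Z|$ covariates in $\mathcal N$. We have
$$P(\mathcal A)\ge P\big(K\ge(1+\epsilon)k_n^*\big)-o(1).$$

Fix a design in $\mathcal A$. For all but $O(\log n)$ indices $l$, the covariates $\xi_l$ and $\xi_{l+1}$ lie in the same piece. For these indices, put
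$$t_l=\nu(\xi_{l+1}-\xi_l)\max\{f(\xi_l),f(\xi_{l+1})\}\le(1+\eta)\nu[F(\xi_{l+1})-F(\xi_l)].$$
The $t_l$ sum to at most $(1+\eta)\nu$. So at most $(1+\eta)^2\nu/(rx_n)$ of them exceed $rx_n/(1+\eta)$. By the choice of $\eta$, there are at least $k_n^*/C$ indices of equal parity with $t_l\le rx_n/(1+\eta)$.

For such an index, $\boldsymbol Y^*$ violates (12) whenever both $f(\xi_l)Y_l^*$ and $f(\xi_{l+1})Y_{l+1}^*$ exceed $t_l$. These events are independent for indices of equal parity. Each has probability at least $q^2$, where
$$q=P(\Gamma_r>ry),\qquad y=\max\{1,x_n/(1+\eta)\}.$$
Using $r!\le e\sqrt r(r/e)^r$, we find
$$q\ge e^{-ry}\frac{(ry)^{r-1}}{(r-1)!}\ge\frac{e^{-rI(y)}}{ey\sqrt r}.$$
By (7), $I(y)\le I(x_n)/(1+\eta)$ and $y\sqrt r=n^{o(1)}$. Hence $q^2\ge n^{-1/(1+\eta)-o(1)}$, and $k_n^*q^2\to\infty$.

Consider the event that the design lies in $\mathcal A$ and (12) holds. Its true probability is $P(\mathcal A)$. Its probability under the regression model is at most $\exp(-k_n^*q^2/C)=o(1)$. This proves the theorem.

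For Remark 1, repeat the argument with $\eta=1$ and $K\ge\delta n$. At most $2\nu\delta/5$ of the $t_l$ exceed $5/\delta$. For large $n$, at least $\delta n/4$ indices of equal parity therefore have $t_l\le5/\delta$. Each gives a violation, independently, with probability at least $P(\Gamma_r>5/\delta)^2$, which is a positive constant. With high probability, $\boldsymbol Y^*$ violates (12) on at least $n/C$ disjoint pairs of responses. It must differ from $\boldsymbol Y$ in each of these pairs. □

## C Proof of Theorem 3

**The pilot histogram.** By (3), every cell has probability at least $L^{-C}/C$. By Chebyshev's inequality and a union bound, with high probability every $\widehat f_j$ is within a factor $1\pm n^{-1/4}$ of its expectation. We condition on such a histogram. All estimates below are uniform over these histograms.

Consider an interior $z\in Z$, lying in cell $i$. Suppose that the exponent $\kappa$ to the right of $z$ is nonzero. For some $t\in[0,1]$,
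$$\frac{\widehat f_{i+2}}{\widehat f_{i+1}}=(1+o(1))\,\frac{\int_{t+1}^{t+2}u^\kappa du}{\int_t^{t+1}u^\kappa du}.$$
The ratio of integrals is continuous in $t$ and never equals one, so it is bounded away from one. A nonzero exponent to the left is treated in the same way. If both exponents vanish, then $f$ jumps at $z$, and $\widehat f_{i+1}/\widehat f_{i-1}$ has a limit different from one.

In every case, for large $n$, the test window of a kept cell cannot contain all of the cells $i-2,\dots,i+2$. Kept cells are also at least $s/L$ away from $0$ and $1$. They are thus at distance at least $(s-2)/L$ from $Z$. By (2),

$$f(x)/\widehat f_j=1+O(L^{-1/4})=1+o(\varepsilon)\qquad\text{on each kept cell }j. \tag{13}$$

Conversely, fix $\delta>0$. For a cell at distance at least $\delta$ from $Z$, the variation of $\log f$ over its test window is $O((s/L)^\beta)=o(\varepsilon)$. All such cells are kept for large $n$. It follows that the sum of $\widehat f_j/L$ over the kept cells tends to one, and the number of centres is $(1+o(1))k_n^*$. Also $h_j\le n^{-1+o(1)}$, so every kept cell has at least two centres.

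For a centre $c$, write $h$ and $w$ for the values in its cell, and put $\theta_c=\nu f(c)$. From (7) and (13),

$$\theta_ch=(1+\varepsilon+o(\varepsilon))rx_n,\qquad \theta_cw=(1-\varepsilon+o(\varepsilon))s,\qquad w/h=o(\varepsilon). \tag{14}$$

Step 2 fails with probability at most $\nu/n_0^2=o(1)$. We may therefore treat $\Pi$ as a Poisson process with intensity $\nu f$, independent of the pilot.

**Localisation.** Let $\rho_c$ be the distance from $c$ to its $r$th nearest point in $\Pi$, and set
$$R_c=w\big(\lceil\rho_c/w\rceil+2\big).$$
Both are infinite if there are fewer than $r$ points.

A spacing of order $r$ has only $r-1$ interior points. If its midpoint is within $w/2$ of $c$, its half-length is therefore at most $\rho_c+w/2$. The spacing and its guards then lie within $\rho_c+2w\le R_c$ of $c$. Consequently, for each finite $t$, the event $\{R_c=t\}$ is determined by $\Pi\cap[c-t,c+t]$. On this event, the same restriction and the index $U$ determine the output at $c$. The interval $[c-R_c,c+R_c]$ is a discretised stopping set, a notion for which we refer to Zuyev [1999].

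Call the radii *admissible* if $R_c+R_{c'}<h$ for all neighbouring centres in a common cell. Admissible radii satisfy $R_c<h$, and the intervals $[c-R_c,c+R_c]$ are then pairwise disjoint.

Compare Step 4 with a version in which each centre uses its own independent copy $\Pi_c$ of $\Pi$. Restrictions of a Poisson process to disjoint sets are independent. So for every admissible deterministic vector $(t_c)$ and every measurable set $B$, the probability
$$P\big(R_c=t_c\text{ for all }c,\ \text{the vector of outputs lies in }B\big)$$
is the same in both versions. Sum over the countably many admissible vectors. The two versions have the same probability of inadmissible radii, and this probability bounds the distance between their output laws.

**Constant intensities.** Next, replace each $\Pi_c$ by an independent homogeneous process $\Pi_c'$ on $\mathbb R$ with intensity $\theta_c$. We have $d(c)\ge1/L$ and $\sum_c\theta_ch=O(n)$. Inequality (2) gives
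$$\sum_c\int_{c-h}^{c+h}\left(\sqrt{\nu f(x)}-\sqrt{\theta_c}\right)^2dx\le C\sum_c\theta_ch(Lh)^{2\beta}\le n^{1-2\beta+o(1)}\to0.$$
The two families can thus be coupled so that, with high probability, $\Pi_c$ and $\Pi_c'$ agree on $[c-h,c+h]$ for all $c$. If the radii of the homogeneous family are also admissible, then both families have the same radii and outputs.

In the homogeneous family, the variables $2\theta_c\rho_c$ are independent copies of $\Gamma_r$. For neighbouring centres, $R_c+R_{c'}\ge h$ implies $\rho_c+\rho_{c'}\ge h-6w$. By (14), the Chernoff bound and (7), the probability of this event is, for large $n$, at most
$$P\big(\Gamma_{2r}\ge2rx_n(1+\varepsilon/2)\big)\le e^{-2rI(x_n(1+\varepsilon/2))}\le n^{-1-\varepsilon/2}.$$
There are $O(n)$ neighbouring pairs, and $n^{-\varepsilon/2}\to0$. So the radii are admissible with high probability, in all three versions. In particular, Step 5 rejects with probability $o(1)$. The actual outputs are within total variation distance $o(1)$ of the independent outputs of the processes $\Pi_c'$.

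**The responses.** Apply Lemma 2 to the homogeneous family. Given which centres produce an output and given the midpoints, the responses are independent gamma variables with shape $r$ and rates $f(c)$.

Each midpoint $\xi$ is within $w/2$ of its centre. By (2), uniformly over all possible midpoints,
$$r\sum_c\log^2\big(f(\xi)/f(c)\big)\le Crk_n^*\,n^{-2\beta+o(1)}\to0,$$
where the sum runs over the centres with an output. By (8), replacing the rates $f(c)$ by $f(\xi)$ changes the law by $o(1)$. The resulting law is exact. Averaging over the pilot and applying Lemma 1 gives $D_n\to0$.

Finally, (14) and Chebyshev's inequality give
$$P(\mathrm{Poisson}(\theta_cw)\ge s)=O\big(1/(\varepsilon^2s)\big)=o(1).$$
By Lemma 2, every centre produces an output with probability $1-o(1)$, uniformly in $c$. Markov's inequality shows that the fraction of centres without output tends to zero in probability. Hence $K/k_n^*\to1$ in probability. □

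## D Proof of Theorem 4

Let $\psi(t)=P(\Gamma_2>t)=(1+t)e^{-t}$. This function is decreasing on $[0,\infty)$ and convex on $[1,\infty)$.

**Necessity.** Suppose that $2n/k-\log n$ is bounded above along a subsequence. Then so is $2\nu/(k-1)-\log n$.

For a design with $K\ge k$, put $t_l=2\nu(\xi_{l+1}-\xi_l)$ for $l<k$, so that $\sum_lt_l\le2\nu$. The vector $\boldsymbol Y^*$ violates (12) at $l$ with probability $\psi(t_l)$. By Jensen's inequality,
$$\sum_{l<k}\psi(t_l)\ge\sum_{l<k}\psi(1+t_l)\ge(k-1)\,\psi\!\left(1+\frac{2\nu}{k-1}\right)\ge2\nu e^{-1-2\nu/(k-1)}\ge\frac1C.$$
One parity class carries at least half of this sum, and its violations are independent. Therefore $D_n\ge(1-e^{-1/(2C)})P(K\ge k)$ along the subsequence.

**One step of the construction.** Consider a Poisson process of unit intensity on $(t_0,\infty)$. Let $\zeta$ be a constant plus an exponential variable with mean two, and let $g$ be its density. Thus $g(x)\le P(\zeta>x)/2$ for all $x$. Let $Y$ be an independent standard exponential.

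We construct a rule that inspects the spacings from left to right and either accepts one or never stops. The midpoint and length of the accepted spacing will have sub-probability density

$$g(x)e^{-y}\,\mathbf 1\{x-y/2>t_0\}. \tag{15}$$

For $t>t_0$, define
$$p(t)=\int_0^{t-t_0}g(t-y/2)e^{-y}dy,\qquad u(t)=1-p(t)-\int_{t_0}^tp(v)\,dv.$$
Here $p$ is the density of $\zeta+Y/2$ on the event $\{\zeta-Y/2>t_0\}$. We have $p(t)\le P(\zeta+Y/2>t)/2$ and $\int_{t_0}^tp\le P(\zeta+Y/2\le t)$. Hence $u(t)>0$ and
$$u(t)\ge\tfrac12P(\zeta+Y/2>t)\ge\tfrac12P(\zeta>t)\ge g(x)\qquad\text{for all }x\ge t.$$
The rule can therefore accept a spacing $[a,a+y]$ with probability $q(a,y)=g(a+y/2)/u(a)$.

Let $\widetilde p$ be the density of the right end of the accepted spacing. Let $\widetilde u(t)$ be the intensity of points at $t$ such that no spacing ending at or before $t$ has been accepted. Every point is of this kind, or ends the accepted spacing, or comes after it. Independence of increments gives
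$$\widetilde u(t)=1-\widetilde p(t)-\int_{t_0}^t\widetilde p(v)\,dv,\qquad \widetilde p(t)=\int_{t_0}^t\widetilde u(a)\,q(a,t-a)\,e^{-(t-a)}da.$$
The pair $(u,p)$ solves the same Volterra system. The kernel is bounded, so Gronwall's inequality gives $\widetilde u=u$. The left end and length of the accepted spacing then have density $u(a)q(a,y)e^{-y}=g(a+y/2)e^{-y}$ for $a>t_0$. This is (15).

**Sufficiency.** Suppose that $2n/k-\log n\to\infty$. Take $\nu=n-\lceil n^{2/3}\rceil$, so that $2\nu/k-\log n\to\infty$ as well. Keep a Poisson number of observations with mean $\nu$, which is possible with high probability, and multiply them by $\nu$. This gives a unit Poisson process on $[0,\nu]$, which we extend to $[0,\infty)$ by auxiliary randomisation.

Put $\mu=\nu/k-3$, which is positive for large $n$. Define a target law as follows. Starting from $\zeta_0=0$, the increments $\zeta_l-\zeta_{l-1}$ are $\mu$ plus independent exponentials with mean two. The lengths $Y_1,\dots,Y_k$ are independent standard exponentials, independent of the $\zeta_l$. With covariates $\xi_l=\zeta_l/\nu$, and with the rate extended by one beyond the unit interval, this law is exact.

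Apply the one step rule $k$ times. At step $l$, take for $g$ the target density of $\zeta_l$ given the previous midpoint. Take for $t_0$ the previous right end, starting from $t_0=0$. By the strong Markov property and (15), the output has the target density restricted to configurations of disjoint intervals in $(0,\infty)$. The missing mass is at most
$$k\psi(2\mu)\le2\nu e^{6-2\nu/k}\to0.$$

Under the target law, the last right end has mean $\nu-k+1/2$ and variance $O(k)$. It is therefore below $\nu$ with high probability. Return the $k$ intervals, divided by $\nu$, if all are completed before $\nu$, and return nothing otherwise. The end points of the returned intervals are observations, $P(K=k)\to1$, and Lemma 1 gives $D_n\to0$. □
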